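# Model Parallelism with Sparse Activations: The Exact Memory–Communication–Accuracy Trade-off for Random Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model parallelism divides the weights of a network among devices, which must then communicate to evaluate it. `SparQ` proposes to split right after an activation function, where only a fraction $\rho$ of the $N$ neurons are nonzero after quantization, so that communication scales with $\rho N$. In a residual network, however, the dense residual stream crosses this split too. We determine how much sparsity can save under the best partition and the best interactive protocol.

We study one forward pass of a residual MLP with Gaussian weights and hidden width at most proportional to its residual width. The depth $L$ and the number of devices $M$ are fixed, $\rho\to0$, and $\rho N\to\infty$. Each weight is stored on one device, chosen independently of the weight values. If each device stores at most a fraction $\alpha$ of the weights and $N\rho^\gamma$ bits are exchanged, with $0<\gamma\le1$, we find the exact limit of the best explainable fraction of the output variance. It equals $\min\{1,\alpha/\gamma\}$ up to an explicit correction of at most $1/(2L)$. With balanced memory, sparsity therefore saves a factor $\rho^{1/M+o(1)}$ and no more.

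For arbitrary weights, we also give an exact zeroth- and first-order training protocol. It sends $N\rho^{1/M-o(1)}$ numbers per pass in expectation whenever row norms and pre-activation tails are no larger than in the Gaussian model.

## 1 Introduction

Model parallelism (MP) lets several small devices train a network that none of them can store, at the price of communication. Transformer MLP blocks have sparse activations (Li et al., 2023), which suggests that this price could be small. The `SparQ` paper [SparQ] observes that quantization makes ReLU, GELU and SwiGLU activations sparse. It splits the model just after an activation function, transmits the nonzero entries, and uses zeroth-order (ZO) optimization to reduce the backward message to a scalar.

Two issues remain. (1) **The Residual Stream:** the cost model of `SparQ` counts the sparse tensor. In a residual network, later layers also read a dense vector that bypasses the activation function. (2) **The Choice of Partition:** a split between layers is one of exponentially many ways to divide the weights. Another partition, with another compressor, might avoid the dense vector. This leads to our question:

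> *Q: Over all partitions of the weights and all protocols, what combinations of memory, communication and accuracy does activation sparsity make possible?*

We answer it for random residual MLPs. Our contributions are as follows.

- **Exact Trade-off.** Consider one forward pass with Gaussian weights, fixed depth, a fixed number of devices and vanishing density $\rho$. Allow any partition that does not depend on the weight values. Devices with memory fraction $\alpha$ that exchange $N\rho^\gamma$ bits achieve, in the limit, exactly the accuracy of *one* device with memory fraction $\min\{1,\alpha/\gamma\}$ (Theorem 1).

- **Limits of Sparse Split Layers.** In the same setting, a budget of $\rho N\,\mathrm{polylog}(1/\rho)$ bits, the size of a sparse encoding, makes $M$ devices no more accurate than one. At a split after an activation function, a sublinear number of bits recovers a vanishing part of the contribution of the later blocks (Corollary 1).

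- **Framework Design.** Dividing the *coordinates* of the residual stream attains the optimal exponent. This layout supports exact ZO-SGD and backpropagation for arbitrary weights, with a cost controlled by the distances of the neurons from their threshold (Theorem 2).

- **Lower-Bound Technique.** We prove a Gap-Hamming-type variance bound for any number of players with independent sparse inputs (Lemma 1).

## 2 Formulations and Preliminaries

Throughout, $G$ is a standard Gaussian variable, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $\hat z=z/|z|$, with $\hat 0=e_1$.

### 2.1 Network Formulation

The activation function $\varphi$ vanishes on $(-\infty,t]$. Put
$$\rho=\mathbb P(G>t),\qquad k=\rho N .$$
The residual stream has width $m$, and each of the $L$ blocks has $N$ neurons. The weights are $V_0,\dots,V_{L-1}\in\mathbb R^{m\times N}$, $W_1,\dots,W_L\in\mathbb R^{N\times m}$ and a readout $V_L\in\mathbb R^{1\times N}$. Their total number is $d=2LmN+N$. On input $\xi\in\mathbb R^N$, start from $u_0=\xi$ and $z_0=0$, and set
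$$h_l=\frac{\varphi(u_l)}{\sqrt k},\qquad z_{l+1}=z_l+V_lh_l,\qquad u_{l+1}=W_{l+1}\hat z_{l+1}.\tag{1}$$
The first formula is used for $l\le L$ and the other two for $l<L$. Thus $V_0$ is an embedding and $z\mapsto\hat z$ is RMS normalization.

Let $s_l$ be the first row of $V_l$. The output is what the blocks write into the first coordinate:
$$y=\frac1{\sqrt L}\sum_{l=1}^L\langle s_l,h_l\rangle .$$
A *neuron* is a pair $(l,j)$ with $1\le l\le L$, and $w_{lj}$ is row $j$ of $W_l$. For a set $J$ of neurons, put $Y_J=\sum_{(l,j)\in J}s_{lj}h_{lj}$.

### 2.2 Model Parallelism Formulation

A *partition* assigns each weight to exactly one of $M\ge2$ devices. It is arbitrary, but is fixed before the weights are drawn. Its *load* is the largest number of weights on one device.

Each device knows $\xi$ and its own weights. In a *$B$-bit protocol*, the devices take turns writing on a common blackboard, at most $B$ bits in total. Rounds, randomness and local computation are unlimited. The estimate $\hat y$ is a function of $\xi$, the random coins and the transcript $\Pi$. Its accuracy is
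$$\mathrm{Acc}=1-\mathbb E(y-\hat y)^2 .$$
Under the assumptions of Sec. 4, $\mathbb Ey=0$ and $\mathbb Ey^2=1$, so this is the explained fraction of the variance.

### 2.3 Key Observations

Three informal observations guide the results.

**(1) The Residual Stream Need Not Move.** A device that holds row $c$ of every $V_l$ can update coordinate $c$ of the stream from the sparse vectors $h_l$ alone.

**(2) One Device Can Rule Out Most Neurons.** Suppose a device sees a share $a$ of the variance of a pre-activation. If the neuron fires, that device's partial sum is about $at$. Only a fraction $\rho^{a+o(1)}$ of the neurons have a partial sum this large.

**(3) A Partial View Does Not Identify the Active Neurons.** If $a<1$, almost all of these candidates are inactive.

## 3 Framework Design

Let $M$ divide $m$, and split the $m$ coordinates into $M$ equal blocks. Device $i$ stores the rows of $V_0,\dots,V_{L-1}$ and the columns of $W_1,\dots,W_L$ that belong to block $i$. Device 1 also stores $V_L$. A superscript $(i)$ denotes restriction to block $i$.

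---

**Algorithm 1** Forward pass with a sharded residual stream

Every device computes $h_0$. For $l=1,\dots,L$:

1. **Update.** Device $i$ computes $z_l^{(i)}$ and writes $|z_l^{(i)}|^2$. Put $a_i=|z_l^{(i)}|^2/|z_l|^2$.
2. **Nominate.** Device $i$ computes $X_{ij}=\langle w_{lj}^{(i)},z_l^{(i)}\rangle/|z_l|$ and writes every index $j$ with $X_{ij}>a_it$.
3. **Resolve.** For each nominated $j$, every device $i$ writes $X_{ij}$. All devices set $h_{lj}=\varphi(\sum_iX_{ij})/\sqrt k$. The other entries of $h_l$ are zero.

Finally, each device writes its part of $y$.

---

Since $\sum_ia_i=1$, every neuron with $u_{lj}>t$ is nominated. The algorithm is therefore exact.

For a smaller budget $N\rho^\gamma$ with $\gamma>1/M$, we use a variant. One device takes slightly more than a share $\gamma$ of the coordinates and makes all nominations. It can afford this share only for a fraction of about $\alpha/\gamma$ of the network, and the protocol stops there. Appendix A.5 gives this variant with finite-precision messages.

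## 4 Theoretical Analysis

All limits are as $m\to\infty$ with $L$ and $M$ fixed. The quantities $N$, $t$ and $\varphi$ may depend on $m$.

**Assumption 1 (Sparse Regime)** *$N=O(m)$, $\rho\to0$ and $k\to\infty$.*

**Assumption 2 (Activation Function)** *$\varphi$ is nondecreasing, $\mathbb E\varphi(G)^2=\rho$, and $\mathbb E\varphi(G)^4\le K\rho$ for a constant $K$.*

**Assumption 3 (Gaussian Network)** *All weights and all entries of $\xi$ are independent standard Gaussians.*

The density may vanish arbitrarily slowly. After rescaling, Assumption 2 covers $\mathrm{ReLU}(u-t)$. It also covers nondecreasing staircases that first jump at $t$ and take values in a uniform $b$-bit grid, for fixed $b$. Examples are a shifted ReLU or GELU followed by a quantizer that rounds the negative lobe to zero.

We first state the three lemmas behind the lower bound. They concern deterministic protocols.

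**Lemma 1 (Sparse Products)** *Let the devices hold independent inputs, and let $r\ge2$. For $i\le r$, suppose the input of device $i$ determines independent bits $b_{i1},\dots,b_{in}$ with means $p_{ij}\in[p,\frac12]$. For real numbers $c_j$, put*
$$Z=\sum_jc_j\prod_{i\le r}b_{ij},\qquad \omega_j=c_j^2\prod_{i\le r}p_{ij}(1-p_{ij}).$$
*There is an absolute constant $C$ such that, for every $B$-bit protocol and every $\varepsilon\in(0,1)$,*
$$\mathbb E\operatorname{Var}(Z\mid\Pi)\ \ge\ (1-\varepsilon)^r\Big(\sum_j\omega_j-\frac{C(B+r)}{\varepsilon^2p}\max_j\omega_j\Big).$$

Fix $0<\delta<\gamma\le1$ and a partition. Let $\pi_q^i(c)$ be the fraction of row $c$ of $V_q$ stored on device $i$. For a neuron $(l,j)$, let $\iota(c)$ be the device that stores $W_l(j,c)$. Call the neuron

- *thin* if no device stores more than $(\gamma-\delta)m$ entries of $w_{lj}$;
- *crossing* if $\sum_c\big(1-\pi_q^{\iota(c)}(c)\big)\ge\delta m$ for some $q<l$.

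A crossing neuron reads, on one device, a substantial amount of what another device wrote.

**Lemma 2 (Thin Neurons)** *Under Assumptions 1–3, if $B\le N\rho^\gamma$ and all neurons in $J$ are thin, then $\|\mathbb E[Y_J\mid\xi,\Pi]\|_2\to0$.*

**Lemma 3 (Crossing Neurons)** *Under Assumptions 1–3, if $B=o(m)$ and all neurons in $J$ are crossing, then $\|\mathbb E[Y_J\mid\xi,\Pi]\|_2\to0$.*

Running the first $\nu N$ neurons takes $(\nu+\lceil\nu\rceil)mN+O(N)$ weights. Accordingly, define
$$\Lambda(x)=\max\{\nu\in[0,L]:\nu+\lceil\nu\rceil\le x\},\qquad \mathsf A(\beta)=\frac{\Lambda(2L\beta)}L .$$
Both functions are continuous and nondecreasing. For $\beta\in[0,1]$ we have $\beta-\frac1{2L}\le\mathsf A(\beta)\le\beta$, and $\mathsf A(\beta)=\beta$ when $\beta L$ is an integer.

**Theorem 1 (Memory–Communication–Accuracy Trade-off)** *Under Assumptions 1–3, fix $\alpha\in[\frac1M,1]$ and $\gamma\in(0,1]$, and put $\beta=\min\{1,\alpha/\gamma\}$. Consider sequences of partitions with load at most $(\alpha+o(1))d$ and protocols with at most $N\rho^\gamma$ bits.*

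*(a) Every such sequence has $\limsup\mathrm{Acc}\le\mathsf A(\beta)$.*

*(b) Some such sequence has $\mathrm{Acc}\to\mathsf A(\beta)$. For $\gamma=1$, one device attains this alone and only announces its answer.*

**Corollary 1** *Under Assumptions 1–3, the following hold.*

1. *With load $(1/M+o(1))d$ and $\gamma\in(0,1]$, accuracy tending to one is achievable with $N\rho^\gamma$ bits if and only if $\gamma\le1/M$.*
2. *With load $(\alpha+o(1))d$ and $\rho N\,\mathrm{polylog}(1/\rho)$ bits, $\limsup\mathrm{Acc}\le\mathsf A(\alpha)$.*
3. *Split the network after the activation function of block $l_0$, so that device 1 stores exactly $V_0,W_1,\dots,V_{l_0-1},W_{l_0}$. Then protocols with $o(m)$ bits have $\limsup\mathrm{Acc}\le l_0/L$.*

**Remark 1** *The output $y$ is the derivative of the loss $\frac12(y+b)^2$ in an output bias $b$, at $b=0$. The lower bounds therefore also apply to estimating this coordinate of the gradient, by either ZO or first-order methods.*

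We next drop the Gaussian assumption. As a one-time preprocessing step, draw a uniformly random orthogonal matrix $O$. Replace $V_l$ by $OV_l$ for $l<L$, replace $W_l$ by $W_lO^\top$, and read the output along $Oe_1$, which is sharded like the stream. The network function does not change.

**Theorem 2 (Exact Training with Arbitrary Weights)** *Let $m$ be a sufficiently large multiple of $M$. Fix any weights with nonzero rows $w_{lj}$, and any input with $z_1,\dots,z_L\ne0$. Run Algorithm 1 in exact arithmetic after the rotation, and let $n_l$ be the number of neurons nominated in block $l$.*

*(a) The algorithm computes $y$ and writes $O(M(L+\sum_ln_l))$ real numbers and indices. Moreover,*
$$\mathbb E_O\,n_l\le M\sum_j\exp\Big(-\frac{(1-3m^{-1/4})\,m\,(t-u_{lj})_+^2}{2(M-1)|w_{lj}|^2}\Big)+MNe^{-\sqrt m/(4M)}.\tag{2}$$

*(b) Suppose Assumption 1 holds, $\max_j|w_{lj}|^2\le(1+o(1))m$, and $\frac1N\sum_je^{\lambda u_{lj}}\le e^{(1+o(1))\lambda^2/2}$ at $\lambda=t/M$. Then $\mathbb E_O\,n_l\le N\rho^{1/M-o(1)}$.*

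*(c) If $\varphi$ is differentiable at the pre-activations that occur, an exact SGD step on a differentiable loss of $y$ has the same order of communication as in (a). Apart from its weights and the input, each device stores $O(m/M+L+\sum_ln_l)$ numbers.*

*With a single $O$, bound (2) applies to every forward pass of SGD and of ZO-SGD with standard Gaussian perturbations.*

**Remark 2 (Scope)** *Theorem 1 concerns one input and Gaussian weights. It does not cover attention, trained weights, amortization over large batches, or shared predictors that depend on other devices' weights. Storing each weight only once, as in the formulation of [SparQ], matters. If every device stores all the $V_l$ and a share of the rows of each $W_l$, sending the nonzero activations suffices, but each device then holds more than half of the model. Finally, the factors $\rho^{o(1)}$ may be substantial at practical densities.*

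## 5 Related Work

**Model Parallelism.** AQ-SGD (Wang et al., 2022) and [SparQ] analyze particular compressors at splits between layers; the latter builds on MeZO (Malladi et al., 2023). Janson et al. (2026) and Aboudib et al. (2026) train low-dimensional bottlenecks. Sharding the residual dimension appears in dense layouts (Pope et al., 2023). The lower bounds of Irony et al. (2004) and Demmel & Dinh (2018) concern schedules of a prescribed set of arithmetic operations. Theorem 1 allows arbitrary lossy protocols, in the best-partition style of Papadimitriou & Sipser (1984).

**Communication Complexity.** The exponent $1/M$ has a precedent. Set disjointness under product distributions costs about $n^{1-1/M}$ bits (Babai et al., 1986, for two players; Dershowitz et al., 2021, in general). That bound concerns detecting one common element. We need to rule out even weak estimates of a sum over many common elements, which is a Gap-Hamming problem (Chakrabarti & Regev, 2012). Liu (2021) treats a closely related sparse problem for two players, and Woodruff & Zhang (2012) treat multiparty gap problems in the coordinator model.

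Two ideas in our proofs come from this literature. Sherstov (2012) applies Talagrand's inequality to projections. Chakrabarti & Regev, Vidick (2012) and Sherstov extract nearly orthogonal vectors from one side of a rectangle, as Lemma 3 does.

**Activation Sparsity.** Deja Vu (Liu et al., 2023) predicts active neurons to save computation, and BitSparse (Zhu et al., 2026) stores sparse activations to save memory. Algorithm 1 and Theorem 2 combine three known devices: local thresholds from distributed top-$k$ queries (Cao & Wang, 2004), the rotation invariance of normalized networks (Ashkboos et al., 2024), and reversal of residual updates (Gomez et al., 2017). We know of no earlier result that determines the value of sparsity over all partitions.

## 6 Conclusion

For one pass through a sparse Gaussian residual MLP of fixed depth, with each weight stored once at a predetermined location, $N\rho^\gamma$ bits multiply the effective memory of a device by exactly $1/\gamma$, up to the size of the model. The saving comes from dividing the coordinates of the residual stream, and a split after an activation function does not achieve it. The corresponding trade-offs with replicated weights, attention or large batches remain open.

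# Appendix

## A Proof

"With high probability" (w.h.p.) means with probability $1-o(1)$. Outside A.2, constants may depend on all fixed parameters. We use $\rho=e^{-(1+o(1))t^2/2}$ throughout.

### A.1 Basic Facts

**Rectangles.** For a deterministic protocol and fixed $\xi$, the inputs that produce a given transcript form a product set over the devices. There are at most $2^B$ transcripts. Independent inputs thus stay independent given $\Pi$. Each is conditioned on an event, and the probabilities of these events multiply to the probability of the transcript.

**The Gaussian network.** Given $\xi$, all the $V_q$ and $W_1,\dots,W_{l-1}$, the vector $u_l$ is standard Gaussian. Hence $u_0,\dots,u_L$ are independent standard Gaussian vectors, independent of $(V_0,\dots,V_L)$. Each $h_{lj}^2$ has mean $1/N$ and variance at most $K/(kN)$. It follows that:

- $|h_l|\to1$ in probability, and w.h.p. $h_l$ has at most $2k$ nonzero entries.
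- Given the vectors $h_q$, the vector $z_l$ is an isotropic Gaussian. So $|z_l|^2/m\to l$ in probability, and $\hat z_l$ is uniform on the sphere given $z_l\neq0$.
- The terms $s_{lj}h_{lj}$ are orthogonal, $\mathbb EY_J^2=|J|/N$, and $\mathbb EY_J^4=O(1)$.

**Truncation.** By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb E[\varphi(G)^2\mathbf 1_E]\le\big(K\rho\,\mathbb P(E,\ G>t)\big)^{1/2}.\tag{3}$$
Put $R=\min\{t,k^{1/8}\}\to\infty$, and define
$$\tilde s=s\,\mathbf 1\{|s|\le R\},\qquad\tilde\varphi(u)=\varphi(u)\,\mathbf 1\{u\le t+t^{-1/2},\ \varphi(u)\le R\}.$$
We have $\mathbb P(G>t+t^{-1/2})\le\rho e^{-\sqrt t}$ and $\mathbb E[\varphi^2\mathbf 1\{\varphi>R\}]\le K\rho/R^2$. So $\mathbb E(\varphi(G)-\tilde\varphi(G))^2=o(\rho)$.

Let $\tilde Y_J$ be $Y_J$ with $s,\varphi$ replaced by $\tilde s,\tilde\varphi$. Each term of $Y_J-\tilde Y_J$ is odd in its own $s_{lj}$, so these terms are orthogonal. Therefore
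$$\|Y_J-\tilde Y_J\|_2\to0.\tag{4}$$

### A.2 Proof of Lemma 1

We use the inequality of Talagrand (1995). If $x$ has independent coordinates, each in an interval of length at most $\Delta$, and $f$ is convex and 1-Lipschitz, then $\mathbb P(|f(x)-\operatorname{med}f|>s)\le4e^{-s^2/(4\Delta^2)}$. Integrating this tail gives, for every event $E$ of positive probability,
$$\operatorname{Var}f\le C\Delta^2,\qquad|\mathbb E[f\mid E]-\mathbb Ef|\le C\Delta\sqrt{1+\ln(1/\mathbb P(E))}.\tag{5}$$

Put $x_{ij}=(b_{ij}-p_{ij})/\sqrt{p_{ij}(1-p_{ij})}$. The vector $x_i$ has mean zero and identity covariance, and we may take $\Delta=\sqrt{2/p}$.

Fix a transcript. It conditions the input of device $i$ on an event $E_i$; put $D_i=\ln(1/\mathbb P(E_i))$. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $x_i$ given $E_i$. Let $P_i$ be the orthogonal projection onto the eigenspaces of $\Sigma_i$ with eigenvalue below $1-\varepsilon$, and let $\kappa_i$ be its rank.

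**Few directions lose variance.** The function $f(x)=|P_i(x-\mu_i)|$ is convex and 1-Lipschitz. Since $\mathbb Ef^2\ge\kappa_i$, (5) gives $\mathbb Ef\ge\sqrt{\kappa_i}-C\Delta$. On the other hand, $\mathbb E[f\mid E_i]\le\sqrt{(1-\varepsilon)\kappa_i}$. Applying (5) again yields
$$\kappa_i\le\frac{C(1+D_i)}{\varepsilon^2p}.\tag{6}$$

**The remaining directions carry the variance of $Z$.** Given the transcript, the $x_i$ are independent. Expand $Z$ in the centered vectors $x_i-\mu_i$. Terms that involve different sets of players are orthogonal. The term involving all $r$ players is $\langle T,\bigotimes_i(x_i-\mu_i)\rangle$, where $T=\sum_j\operatorname{sign}(c_j)\sqrt{\omega_j}\,e_j^{\otimes r}$. Hence
$$\operatorname{Var}(Z\mid\Pi)\ge\Big\langle T,\Big(\bigotimes_i\Sigma_i\Big)T\Big\rangle .$$
Let $\bar P_i$ act as $P_i$ on factor $i$ and as the identity on the other factors. These projections commute, so
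$$\bigotimes_i\Sigma_i\succeq(1-\varepsilon)^r\prod_i(I-\bar P_i)\succeq(1-\varepsilon)^r\Big(I-\sum_i\bar P_i\Big).$$
Because $r\ge2$, each $\bar P_i$ has an identity factor, which removes the terms with $j\ne j'$:
$$\langle T,\bar P_iT\rangle=\sum_j\omega_jP_i(j,j)\le\kappa_i\max_j\omega_j .$$
Average over transcripts, and use (6) together with $\mathbb E\sum_iD_i\le H(\Pi)\le B$. ∎

### A.3 Proof of Lemma 2

By the triangle inequality, we may assume that $J$ lies in one block $l$. We drop the index $l$ from $s$ and $u$.

Let $\mathcal F$ consist of $\xi$ and all weights except $W_l$. Write $u_j=\sum_iX_{ij}$, where $X_{ij}$ is the part of $\langle w_{lj},\hat z_l\rangle$ whose weights are on device $i$. Given $\mathcal F$, the $X_{ij}$ are independent centered Gaussians. Their variances $a_{ij}$ depend only on $z_l$, and $\sum_ia_{ij}=1$. Concentration on the sphere and a union bound over $MN=O(m)$ pairs show that w.h.p.
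$$a_{ij}\le\gamma-\delta/2\qquad\text{for all }i\text{ and all }j\in J.$$
The complementary event contributes $o(1)$ to $\mathbb EY_J^2$, so we set all sums below to zero on it.

Let $S_j=\{i:a_{ij}\ge\delta/(4M)\}$. Then $\sum_{i\in S_j}a_{ij}\ge1-\delta/4$, which forces $|S_j|\ge2$. There are at most $2^M$ such sets, so it suffices to treat $J_S=\{j\in J:S_j=S\}$ for one $S$.

**Reduction to bits.** For $i\in S$ and $j\in J_S$, put $b_{ij}=\mathbf 1\{X_{ij}\ge a_{ij}t-\sqrt t\}$. Given $\mathcal F$, its mean is $p_{ij}=\rho^{a_{ij}+o(1)}$, uniformly in $i,j$.

Given also $u_j$, the variable $X_{ij}$ is Gaussian with mean $a_{ij}u_j$ and variance at most $\frac14$. So when $u_j>t$, all the bits $b_{ij}$, $i\in S$, equal one with conditional probability $1-o(1)$. The argument for (4) then shows that
$$Z=k^{-1/2}\sum_{j\in J_S}\tilde s_j\tilde\varphi(u_j)\prod_{i\in S}b_{ij}$$
has orthogonal terms and satisfies $\|Z-Y_{J_S}\|_2\to0$.

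Define side information $X^+$ as follows. If $i\notin S$ or $b_{ij}=1$, put $X_{ij}^+=X_{ij}$. Otherwise, let device $i$ privately draw $X_{ij}^+$ from the law of $X_{ij}$ given $\mathcal F$ and $b_{ij}=1$. Given $\mathcal F$, the array $X^+$ is independent of the bits. Each of its entries depends on one device only, so the devices' inputs remain independent given $(\mathcal F,X^+)$. Moreover,
$$Z=\sum_{j\in J_S}c_j\prod_{i\in S}b_{ij},\qquad c_j=k^{-1/2}\,\tilde s_j\,\tilde\varphi\Big(\sum_iX_{ij}^+\Big).$$

**Applying Lemma 1.** Condition on $(\mathcal F,X^+)$. Since $c_j^2\le t^4/k$,
$$\max_j\omega_j\le\frac{\rho^{-\delta/4-o(1)}}N,\qquad\min_{i,j}p_{ij}\ge\rho^{\gamma-\delta/2+o(1)},\qquad B+M=O(N\rho^\gamma).$$
For fixed $\varepsilon$, the subtracted term in Lemma 1 is thus at most $\rho^{\delta/4-o(1)}\to0$. Also $\mathbb E\sum_j\omega_j=(1-o(1))\mathbb EZ^2$, because $\max p_{ij}\to0$ and the terms of $Z$ are orthogonal. Since $\mathbb EZ^2\le1$,
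$$\|\mathbb E[Z\mid\xi,\Pi]\|_2^2\le\mathbb EZ^2-\mathbb E\operatorname{Var}(Z\mid\mathcal F,X^+,\Pi)\le M\varepsilon+o(1).$$
Let $\varepsilon\to0$. ∎

### A.4 Proof of Lemma 3

For each neuron,
$$\sum_c\big(1-\pi_q^{\iota(c)}(c)\big)=\sum_i\ \sum_{c:\,\iota(c)\ne i}\pi_q^i(c).$$
Put $\delta'=\delta/M$. After splitting $J$ into at most $L^2M$ classes, we may assume that $J$ lies in one block $l$ and that, for one $q<l$ and one device $i$,
$$\sum_{c\in I_j}\pi_q^i(c)\ge\delta'm\quad\text{for all }j\in J,\qquad I_j:=\{c:W_l(j,c)\text{ is not on device }i\}.$$
Passing to subsequences, assume $|J|/N\to\theta$. The case $\theta=0$ is immediate, so let $\theta>0$.

Let $\Theta$ be the entries of $V_q$ on device $i$, and let $\Omega$ be the entries of $W_l$ on the other devices. Let $\mathcal F$ consist of $\xi$ and all remaining weights. Then $z_l$ is a function of $(\mathcal F,\Theta)$. Given $(\mathcal F,\Pi)$, the variables $\Theta$ and $\Omega$ are independent.

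Put $T=\lceil\sqrt{(B+1)m}\rceil$, so that $B=o(T)$ and $T=o(m)$. Given $(\mathcal F,\Pi)$, draw independent copies $\Theta^1,\dots,\Theta^T$ of $\Theta$, independently of $\Omega$. Each tuple $(\mathcal F,\Theta^\tau,\Omega,\Pi)$ has the original law. Let $z^\tau$ be the corresponding value of $z_l$, and define
$$U^\tau=(\langle w_{lj},\hat z^\tau\rangle)_{j\in J},\qquad v_j^\tau=\operatorname{dist}^2\big(\hat z^\tau|_{I_j},\ \operatorname{span}\{\hat z^{\tau'}|_{I_j}:\tau'<\tau\}\big).$$

**Step 1: each copy has a new direction.** We claim that w.h.p., uniformly in the choice of $\tau$,
$$\min_{j\in J}v_j^\tau\ge v_0:=\delta'/(8L).\tag{7}$$
Write
$$z_l=x+z'+\sum_{q<q'<l}V_{q'}h_{q'},$$
where $x$ is the part of $V_qh_q$ that comes from $\Theta$. The vectors $z'$ and $h_q$ and the matrices $V_{q'}$ are determined by $\mathcal F$.

Given $\mathcal F$, the coordinates of $x$ are independent centered Gaussians with variances $\sigma_c^2\le|h_q|^2$. By A.1, $\sigma_c^2$ has mean $\pi_q^i(c)$ and variance at most $K/k$. Hence w.h.p.
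$$\sum_c|\sigma_c^2-\pi_q^i(c)|\le\frac{\delta'm}2,\qquad\max_c\sigma_c^2\le2,\qquad\mathbb P(\Pi\mid\mathcal F)\ge\frac{2^{-B}}m .$$
Fix such $(\mathcal F,\Pi)$ and the earlier copies.

Choose $j\in J$ and at most $2Lk$ columns of the matrices $V_{q'}$. Restrict these columns, $z'$ and the earlier $\hat z^{\tau'}$ to $I_j$. They span a space of dimension $o(m)$. Under the law of $\Theta$ given only $\mathcal F$, the expected squared distance of $x|_{I_j}$ from this fixed space is at least $\delta'm/2-o(m)$. The distance is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Its square is therefore below $\delta'm/4$ with probability at most $e^{-cm}$.

The number of choices is at most $Ne^{O(k\ln(1/\rho))}=e^{o(m)}$. Conditioning on $\Pi$ multiplies probabilities by at most $m2^B=e^{o(m)}$. So w.h.p. the distance bound holds for $\Theta^\tau$ and all choices at once. Finally, w.h.p. each $h_{q'}$ computed from $\Theta^\tau$ has at most $2k$ nonzero entries, and $|z^\tau|^2\le2Lm$. Choosing the active columns proves (7).

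**Step 2: one copy sees almost fresh Gaussians.** Let $P$ be the joint law constructed above. Let $Q$ keep the law of $(\mathcal F,\Pi,\Theta^1,\dots,\Theta^T)$ but draw $\Omega$ independently from its prior. By the rectangle property, $D_{\rm KL}(P\|Q)\le H(\Pi\mid\mathcal F)\le B$.

Let $\mathcal G_\tau$ consist of $\mathcal F$, $\Pi$, all the copies, and $U^1,\dots,U^{\tau-1}$. By the chain rule, there is an index $\tau$ with
$$\mathbb E_P\,D_{\rm KL}\big(P_{U^\tau\mid\mathcal G_\tau}\,\|\,Q_{U^\tau\mid\mathcal G_\tau}\big)\le B/T\to0 .$$
Fix this index and drop it from the notation. Let $P'$ draw $\mathcal G$ from $P$ and then $U$ from $Q_{U\mid\mathcal G}$. By Pinsker's inequality, the laws of $(\mathcal G,U)$ under $P$ and $P'$ are at total variation distance $o(1)$. Under $P'$ and given $\mathcal G$, the $U_j$ are independent Gaussians with variances $v_j$.

**Step 3: the full variance survives.** Put
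$$\tilde Y=k^{-1/2}\sum_{j\in J}\tilde s_{lj}\tilde\varphi(U_j),\qquad\Gamma=k^{-1}\sum_{j\in J}\tilde s_{lj}^2\tilde\varphi(U_j)^2 .$$
Under $P$, the sum $\Gamma$ has independent terms bounded by $k^{-1/2}$ and mean $\theta+o(1)$. So $\Gamma\to\theta$ in probability under $P$, and hence under $P'$. Since $\Gamma\ge0$, w.h.p. $\mathbb E'[\Gamma\mid\mathcal G]\ge\theta-o(1)$.

The function $\tilde\varphi$ is supported on an interval of length $t^{-1/2}$. On the event (7), therefore, $P'(\tilde\varphi(U_j)\ne0\mid\mathcal G)\le(tv_0)^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb E'[\tilde\varphi(U_j)\mid\mathcal G]^2\le(tv_0)^{-1/2}\,\mathbb E'[\tilde\varphi(U_j)^2\mid\mathcal G].$$
Thus w.h.p. $\operatorname{Var}'(\tilde Y\mid\mathcal G)\ge\theta-o(1)$.

Under $P'$, the terms of $\tilde Y$ are conditionally independent and bounded by $k^{-1/4}$. By the Berry–Esseen theorem, the conditional law of $\tilde Y$ is w.h.p. within Kolmogorov distance $o(1)$ of a Gaussian with variance at least $\theta-o(1)$.

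Let $g=\mathbb E_P[\tilde Y\mid\xi,\Pi]$, which is a function of $\mathcal G$. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. So for each fixed $H>0$,
$$\liminf\mathbb E'\min\{(\tilde Y-g)^2,H\}\ge\mathbb E\min\{\theta G^2,H\}.$$
The integrand is bounded, so the same holds under $P$. Letting $H\to\infty$ gives $\liminf\mathbb E(\tilde Y-g)^2\ge\theta=\lim\mathbb E\tilde Y^2$. Hence $\mathbb Eg^2\to0$, and (4) completes the proof. ∎

### A.5 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1(a).* Fixing the coins, we may assume the protocol is deterministic. Take $0<\delta<\gamma/3$. Let $J_0$ be the set of neurons that are neither thin nor crossing, and put $\nu=|J_0|/N$. Since $N\rho^\gamma=o(m)$, Lemmas 2 and 3 give
$$\mathrm{Acc}\le\|\mathbb E[y\mid\xi,\Pi]\|_2^2\le\frac{(\|Y_{J_0}\|_2+o(1))^2}L=\frac\nu L+o(1).\tag{8}$$

Suppose $J_0$ is nonempty, and choose a neuron of $J_0$ in the deepest possible block $l^*$. Then $l^*\ge\lceil\nu\rceil$. This neuron is not thin, so some device $i$ stores its weights on a set $I$ of more than $(\gamma-\delta)m$ coordinates. It is not crossing, so
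$$\sum_{c\in I}(1-\pi_q^i(c))<\delta m\qquad\text{for all }q<l^*.\tag{9}$$
Device $i$ therefore stores at least $(\gamma-2\delta)mN$ entries of each of $V_0,\dots,V_{l^*-1}$.

Now take any neuron of $J_0$, with owner map $\iota$. If $c\in I$ and $\iota(c)\ne i$, then
$$\big(1-\pi_0^i(c)\big)+\big(1-\pi_0^{\iota(c)}(c)\big)\ge1 .$$
By (9), and because this neuron is not crossing, there are fewer than $2\delta m$ such coordinates. So device $i$ stores at least $(\gamma-3\delta)m$ weights of every neuron in $J_0$.

Adding the two counts gives
$$(\gamma-3\delta)\,mN\,(\lceil\nu\rceil+\nu)\le(\alpha+o(1))\,2LmN .$$
Thus $\nu\le\Lambda\big(2L(\alpha+o(1))/(\gamma-3\delta)\big)$. Insert this in (8), and let $m\to\infty$ and then $\delta\to0$. ∎

For part (b), we need to control rounding errors even when $\varphi$ is discontinuous.

**Lemma 4** *Under Assumption 2 with $t\ge1$, let $G'$ be either $G-\theta$ with $\theta\ge0$, or a standard Gaussian that is jointly Gaussian with $G$ and has correlation $\cos\theta$, with $\theta\in[0,\pi]$. Then $\mathbb E(\varphi(G)-\varphi(G'))^2\le C\rho\,(t\theta)^{2/3}$.*

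*Proof.* Let $\psi$ be the Gaussian density. For $b\ge0$, the probability that exactly one of $G,G'$ exceeds $b$ is at most $\theta\psi(b)$. This is immediate for the shift. In the other case, view $G,G'$ as projections of a planar Gaussian vector. Its norm exceeds $b$ with probability $e^{-b^2/2}$. Given this, each of the two directions in which its projection equals $b$ is uniform on the circle. The probability is thus at most $(\theta/\pi)e^{-b^2/2}\le\theta\psi(b)$.

For $\lambda>0$, the set $\{\varphi>\lambda\}$ is a half-line with endpoint $b_\lambda\in[t,\infty]$. Put $D=\varphi(G)-\varphi(G')$. Then
$$\mathbb E|D|\le\theta\int_0^\infty\psi(b_\lambda)\,d\lambda=\theta\,\mathbb E[G\varphi(G)]\le\theta\sqrt{\rho\,\mathbb E[G^2\mathbf 1_{G>t}]}\le C\theta t\rho .$$
Also $\mathbb ED^4\le2K\rho$. Hölder's inequality gives $\mathbb ED^2\le(\mathbb E|D|)^{2/3}(\mathbb ED^4)^{1/3}$. ∎

*Proof of Theorem 1(b).* If $\max\{\alpha,\gamma\}=1$, put $\gamma_1=1$. Otherwise, fix $\gamma_1$ with $\max\{\alpha,\gamma\}<\gamma_1<1$. Put $\nu=\Lambda(2L\alpha/\gamma_1)$. We construct protocols whose limiting accuracy is arbitrarily close to $\nu/L$. Continuity of $\Lambda$ and a diagonal argument then finish the proof. We may assume $\nu>0$.

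**Partition.** Let $J_0$ be the first $\lfloor\nu N\rfloor$ neurons, in order of depth. The *working weights* are their rows $w_{lj}$ and the matrices $V_0,\dots,V_{\lceil\nu\rceil-1}$. Each residual coordinate has at most $2L\alpha N/\gamma_1$ working weights.

Give device 1 the working weights of the first $\lceil\gamma_1m\rceil$ coordinates, together with $s_{\lceil\nu\rceil}$. Divide the other coordinates evenly among the other devices. Since $\gamma_1\ge1/M$, every load is at most $\alpha d+(2L+1)N$. Since $M\alpha\ge1$, the remaining weights fit under the same cap.

If $\gamma_1=1$, device 1 computes $Y_{J_0}$ alone, and we go directly to the output step. Otherwise, put $\delta=(\gamma_1-\gamma)/4$ and $\eta=e^{-t}$.

**Protocol.** Before block $l$, all devices know approximations $\bar h_0=h_0,\bar h_1,\dots,\bar h_{l-1}$. Each knows its own coordinates of $\bar z_l=\sum_{q<l}V_q\bar h_q$. For the neurons of $J_0$ in block $l$, they proceed as follows.

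1. Each device writes its part of $|\bar z_l|^2/m$ to within $\eta$. The protocol aborts if a part exceeds $2L$ or the sum is below $\frac12$. Otherwise, all devices know a number $n=(1+O(\eta))|\bar z_l|$.
2. Let $X_{ij}$ be device $i$'s part of $\langle w_{lj},\bar z_l\rangle/n$. Device 1 writes $\mathcal N=\{j:X_{1j}\ge(\gamma_1-\delta)t\}$. It aborts instead if $|\mathcal N|>N\rho^{\gamma+\delta}$.
3. For $j\in\mathcal N$, each device writes $X_{ij}$ to within $\eta$, or a flag if $|X_{ij}|>t^2$. If there is no flag, let $u_j'$ be the sum of the written values minus $\sqrt\eta$, and set $\bar h_{lj}=\varphi(u_j')/\sqrt k$. All other entries of $\bar h_l$ are zero.

Each number costs $O(t)$ bits. The set $\mathcal N$ costs $O(N\rho^{\gamma+\delta}\ln(1/\rho))$ bits. The total is $O(t^2N\rho^{\gamma+\delta})=o(N\rho^\gamma)$.

**Error.** Call a random variable $X$ *negligible* if $t^pX\to0$ in probability for every fixed $p$. By Markov's inequality, a nonnegative variable with negligible conditional expectation is negligible. We show by induction that w.h.p. there is no abort and that $|\bar z_l-z_l|/\sqrt m$ is negligible. For $l=1$, we have $\bar z_1=z_1$.

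Condition on $\xi$ and the weights that precede $W_l$. By induction, $|\bar z_l|^2/m\to l$ in probability, and the share $a$ of $|\bar z_l|^2$ on device 1 tends to $\gamma_1$. So w.h.p. step 1 does not abort. W.h.p. each neuron lies in $\mathcal N$ with conditional probability
$$\rho^{(\gamma_1-\delta)^2/\gamma_1+o(1)}\le\rho^{\gamma+2\delta+o(1)} .$$
By Markov's inequality, w.h.p. step 2 does not abort either.

Put $\bar u_j=\langle w_{lj},\bar z_l\rangle/|\bar z_l|$, which is a standard Gaussian. There are three sources of error.

- The angle between $z_l$ and $\bar z_l$ is negligible. Lemma 4 bounds the difference between $\varphi(u_{lj})$ and $\varphi(\bar u_j)$.
- Given $\bar u_j>t$, the variable $X_{1j}$ is Gaussian with mean $(1+O(\eta))a\bar u_j$ and variance at most 1. So $j\notin\mathcal N$ with conditional probability at most $e^{-ct^2}$. A flag has probability at most $2Me^{-t^4/3}$. Inequality (3) bounds the loss from both events.
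- For unflagged $j\in\mathcal N$, we have $\bar u_j-2\sqrt\eta\le u_j'\le\bar u_j$. Monotonicity and Lemma 4 bound this rounding error.

In each case, the conditional mean squared error in $\varphi$ is $\rho$ times a negligible quantity. Summing over at most $N$ neurons and dividing by $k$ shows that $|\bar h_l-h_l|$, restricted to $J_0$, is negligible. The matrix $V_l$ is independent of $(h_l,\bar h_l)$. Hence the error in $\langle s_l,h_l\rangle$, restricted to $J_0$, is negligible. For $l<\lceil\nu\rceil$, so is $|V_l(\bar h_l-h_l)|/\sqrt m$. This completes the induction.

**Output.** Device 1 now knows $Y_{J_0}/\sqrt L$ up to an error that tends to zero in probability. It clips this value to $[-H,H]$ and writes it to within $1/H$, for a large constant $H$. On an abort, the estimate is zero. Since $\mathbb EY_{J_0}^4=O(1)$,
$$\limsup\|\hat y-Y_{J_0}/\sqrt L\|_2=O(1/H).$$
Also $\|y-Y_{J_0}/\sqrt L\|_2^2\to1-\nu/L$. Thus $\liminf\mathrm{Acc}\ge\nu/L-O(1/H)$. ∎

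*Proof of Corollary 1.* Part 1 holds because $\mathsf A(\beta)=1$ exactly when $\beta=1$. For part 2, apply Theorem 1(a) with each $\gamma<1$ and let $\gamma\to1$. In part 3, every neuron with $l>l_0$ is crossing, as witnessed by $q=0$. Lemma 3 then gives (8) with $\nu=l_0$. ∎

### A.6 Proof of Theorem 2

**(a)** Exactness was shown in Sec. 3, and the message count is immediate. In the unrotated coordinates, device $i$ holds a uniformly random subspace of dimension $m/M$. Let $P$ be the projection onto it. Write $w=w_{lj}=u\hat z+w^\perp$, where $z=z_l$ and $u=u_{lj}$.

We have $a_i=\langle\hat z,P\hat z\rangle$. The vector $P\hat z-a_i\hat z$ has norm $\sqrt{a_i(1-a_i)}$. Its direction is uniform in $\hat z^\perp$ and independent of $a_i$. Therefore
$$X_{ij}=a_iu+|w^\perp|\sqrt{a_i(1-a_i)}\;\zeta,$$
where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The spherical cap bound states that $\mathbb P(\zeta>x)\le e^{-(m-1)x^2/2}$ for $x\ge0$ (Ball, 1997). It gives
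$$\mathbb P(X_{ij}>a_it\mid a_i)\le\exp\Big(-\frac{(m-1)(t-u)_+^2}{2|w|^2}\cdot\frac{a_i}{1-a_i}\Big).$$

Put $\varepsilon=m^{-1/4}$. By Dasgupta & Gupta (2003), $\mathbb P(a_i\le(1-\varepsilon)/M)\le e^{-\varepsilon^2m/(4M)}$. Outside this event, $(m-1)a_i/(1-a_i)\ge(1-3\varepsilon)m/(M-1)$. Summing over $i$ and $j$ proves (2).

**(b)** For all real $x$ and all $\lambda\ge0$, we have $e^{-x_+^2/(2\sigma^2)}\le e^{-\lambda x+\lambda^2\sigma^2/2}$. Apply this with $\sigma^2=(1+o(1))(M-1)$ and $\lambda=t/M$. The first term of (2) is then at most
$$MN\exp\big(-\lambda t+(1+o(1))M\lambda^2/2\big)=N\rho^{1/M-o(1)}.$$
The second term is $o(1)$.

**(c)** During the forward pass, each device keeps the norms $|z_l|$ and the indices and pre-activations of the active neurons. Let $g$ be the backpropagated vector, sharded like the stream. In block $l<L$, each device first recovers its part of $z_l=z_{l+1}-V_lh_l$. The derivative of the loss in $u_{lj}$ is
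$$\chi_j=k^{-1/2}\varphi'(u_{lj})\langle V_le_j,g\rangle .$$
It is zero for inactive neurons, and it takes one number from each device for an active neuron. In block $L$, device 1 computes these derivatives from $V_L$ and writes them.

The gradients in $V_le_j$ and $w_{lj}$ are $h_{lj}g$ and $\chi_j\hat z_l$. The backpropagated vector is then updated by
$$g\leftarrow g+|z_l|^{-1}\sum_j\chi_j(w_{lj}-u_{lj}\hat z_l).$$
These operations act coordinate by coordinate, as do those for the readout direction and the embedding. They need no further communication, and each weight can be updated in place after its last use.

**Repeated steps.** SGD commutes with an orthogonal change of parameters. The iterates, rotated back, are thus the centralized iterates and do not depend on $O$. The same holds for ZO-SGD, because standard Gaussian perturbations, rotated back, are standard Gaussian and independent of $O$. Bound (2) therefore applies at every step, conditionally on the centralized trajectory. ∎
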